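# Weighted Interior-Point Paths in Infinite-Dimensional Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semidefinite program over an infinite-dimensional Hilbert space has no central path, because $XS=\mu I$ forces an infinite duality gap. We show that the weighted path $XS+SX=2\mu W$, with a positive injective trace class weight $W$, takes its place. The program may have an unbounded cost operator and countably many bounded, linearly independent constraint operators. We assume that some primal feasible operator is injective and that some dual slack is uniformly positive. The feasible sets are replaced by their natural closures, which examples show to be necessary. Then the path exists, is unique and continuous, has duality gap $\mu\operatorname{tr}W$, and is an iterated limit of the weighted paths of finite truncations. For relatively compact constraints its primal part is exactly feasible. The path converges as $\mu\to0$ under strict complementarity, and also when there are finitely many constraints, all relatively compact. The proofs rest on an energy identity for semigroups, which also gives a noncommutative version of Lozanovskii's factorization theorem.

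**Keywords:** semidefinite programming, Hilbert space, weighted central path, Lyapunov equation

## 1 INTRODUCTION

Many semidefinite programs (SDP) are truncations of problems whose variable is a positive operator on an infinite-dimensional space, such as a quantum state or a covariance kernel. The basic object of interior point theory is lost in the limit. On the central path of an $n\times n$ problem the duality gap is $n\mu$, which for fixed $\mu$ diverges as the truncation is refined. In this paper we show that weighted paths do have a limit, and we develop their theory directly in Hilbert space.

### 1.1 Semidefinite programming problems in Hilbert space

Let $H$ be a real separable Hilbert space. Denote by $\mathcal T_+$ the positive semidefinite trace class operators, and by $\mathcal S_+$ the positive semidefinite self-adjoint operators, possibly unbounded. For $S\in\mathcal S_+$ put $S[f]=\|S^{1/2}f\|^2$, with value $\infty$ outside the domain of $S^{1/2}$. If $X\in\mathcal T_+$ has nonzero eigenvalues $\lambda_k$ and orthonormal eigenvectors $e_k$, put
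$$X\bullet S=\sum_k\lambda_kS[e_k]\in[0,\infty].$$
By adding a multiple of $I$, this extends to self-adjoint $S$ bounded from below. For bounded $S$ it equals $\operatorname{tr}(XS)$.

Let $C$ be self-adjoint and bounded from below. Let $A_1,A_2,\dots$ be a finite or infinite sequence of bounded self-adjoint operators, and let $b_i\in R$. The primal problem is
$$\text{minimize } X\bullet C\quad\text{subject to}\quad X\bullet A_i=b_i\ \text{ for all } i,\quad X\in\mathcal T_+ , \tag{1}$$
where feasibility includes $X\bullet C<\infty$. The dual problem, in finitely supported sequences $y$, is
$$\text{maximize } b^Ty\quad\text{subject to}\quad S(y):=C-\sum_i y_iA_i\succeq0 . \tag{2}$$
We denote its supremum by $v$. Our assumptions are:

(A1) The operators $A_i$ are linearly independent.

(A2) Some feasible $X^0$ is injective, and some $y^0$ satisfies $S^0:=S(y^0)\succeq\varepsilon I$ with $\varepsilon>0$.

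In infinite dimensions $\mathcal T_+$ has empty interior, and (A2) does not make the dual level sets bounded. The following condition is used only where it is mentioned:

(K) Each operator $(S^0)^{-1/2}A_i(S^0)^{-1/2}$ is compact.

It holds if the $A_i$ are compact, or if $C$ has compact resolvent. For example, let $C$ be the Dirichlet Laplacian of a bounded domain and let the $A_i$ be the multiplications by monomials. Then (1) minimizes the kinetic energy at a prescribed density, as in density functional theory [9].

We write $X_k\rightharpoonup X$ for weak operator convergence. In $\mathcal S_+$ we write $S_k\to S$ if $e^{-tS_k}\to e^{-tS}$ strongly for all $t>0$. This is strong resolvent convergence. In the spirit of Duffin's asymptotic feasibility [4], we close the feasible sets together with the objective values:

- $\bar{\mathcal P}$ consists of the pairs $(X,\alpha)\in\mathcal T_+\times R$ for which there are $X_k\in\mathcal T_+$ with $X_k\rightharpoonup X$, $X_k\bullet C\to\alpha$, and $X_k\bullet A_i\to b_i$ for each $i$.
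- $\bar{\mathcal D}$ consists of the pairs $(S,\beta)\in\mathcal S_+\times R$ for which there are feasible $y^k$ with $S(y^k)\to S$ and $b^Ty^k\to\beta$.

### 1.2 Symmetrization of the complementarity condition

A feasible pair has the finite gap $X\bullet S(y)=X\bullet C-b^Ty$. If $\dim H=\infty$, it therefore cannot satisfy $XS=\mu I$.

By a *weight* we mean an injective $W\in\mathcal T_+$. We use the symmetrization $(XS+SX)/2$ of [1], and write $X\circ S=W$ if
$$\langle Sf,Xg\rangle+\langle Xf,Sg\rangle=2\langle f,Wg\rangle\quad\text{for all } f,g \text{ in the domain of } S. \tag{3}$$

### 1.3 Weighted central path

For a weight $W$ and $\mu>0$ consider the system
$$(X,\alpha)\in\bar{\mathcal P},\qquad (S,\beta)\in\bar{\mathcal D},\qquad X\circ S=\mu W,\qquad \alpha-\beta=\mu\operatorname{tr}W. \tag{4}$$
A solution is called a *center* for the weight $\mu W$. The last equation says that no additional gap is hidden in the closures. It holds automatically for a feasible pair with its objective values. Neither closure can be omitted, as two examples in $\ell^2$ show.

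**Example 1.** Let $C=\operatorname{diag}(1/k)$ and $W=\operatorname{diag}(2^{-k}/k)$, with the single constraint $\operatorname{tr}X=1$. Dual feasibility means $y\le0$, and then $X\circ S(y)=\mu W$ gives $\operatorname{tr}X\le\mu$. So for $\mu<1$ no feasible pair solves this equation. System (4) is solved by $y=0$ and $X=\mu\operatorname{diag}(2^{-k})$, the weak limit of the feasible operators $X+(1-\mu)e_ke_k^T$.

**Example 2.** Let $C=I$, $A_i=e_ie_i^T$, $b_i=4^{-i}$ and $W=\operatorname{diag}(2^{-i})$. System (4) is solved by $X=\operatorname{diag}(4^{-i})$ and the unbounded operator $S=\mu\operatorname{diag}(2^i)$.

### 1.4 Motivation and goal

The following theorem is due to Monteiro and Pang [15]. Preiß and Stoer [18] gave a proof by continuation. We quote the form in Trnovská [21, Corollary 3], which is our starting point.

**Theorem A** *Let $\dim H<\infty$ and assume (A1), (A2). For every $W\succ0$ exactly one feasible pair $(X,y)$ satisfies $X\succ0$, $S(y)\succ0$ and $X\circ S(y)=W$.*

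Four other symmetrizations are treated in [16, 21]. Apart from diagonal Cholesky weights, the weights admitted for them in [21] have bounded condition number. This excludes trace class weights in infinite dimensions. The limits of the paths of Theorem A are studied in [12, 18] under strict complementarity, and in [14] without it, by real algebraic geometry.

These arguments use compactness of bounded sets, local invertibility or semialgebraicity, none of which is available for (1), (2). The infinite-dimensional work known to us concerns Jordan algebras of finite rank [5], where the central path still exists, and commutative problems in function spaces, where the loss of mass seen in Example 1 is familiar [2, 19]. We know of no existence theorem for weighted paths of general operator SDPs.

Under (A1) and (A2) we prove the following.

- Centers obey a stability estimate that involves neither the dimension, nor the data, nor the smallest eigenvalue of the weight (Theorem 1).
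- System (4) has exactly one solution. It is continuous in $(\mu,W)$ and is an iterated limit of finite-dimensional centers (Theorem 2, the main result). Under (K), $X$ is feasible (Corollary 2).
- The path converges under strict complementarity (Theorem 4). With finitely many constraints and (K), it is analytic and always converges (Theorem 5).

Corollary 3 gives infeasible paths for feasible problems that violate (A2), and Theorem 3 is the factorization result. We claim no iteration bounds, and we leave open convergence outside the two cases above.

Our method is to view $X$ as the Gramian of the trajectory $e^{-tS}W^{1/2}$ and to compare trajectories. The computation in Lemma 4 is the standard one for two gradient flows [3], and the use of monotonicity to pass to weak limits goes back to Minty [13]. Their application to (4), and the compactness principle in Lemma 6, appear to be new. Standard operator theory is taken from [8, 20].

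## 2 PRELIMINARIES

Replacing $C$ by $S^0$ only shifts $y$ and the objective values. Whenever (A2) is assumed, we therefore take $y^0=0$ and $C\succeq\varepsilon I$ in the proofs.

**Lemma 1** *The pairing $X\bullet S$ is lower semicontinuous in each argument. If $(X,\alpha)\in\bar{\mathcal P}$ and $(S,\beta)\in\bar{\mathcal D}$, then*
$$0\le X\bullet S\le\alpha-\beta .$$
*Under (A2), both sets are sequentially closed.*

*Proof.* We have $X\bullet S=\sup_{t>0}\operatorname{tr}(XB_t)$, where $B_t=(I-e^{-tS})/t$. Each term is continuous in $S$. It is lower semicontinuous in $X$, by Fatou's lemma applied to $\sum_k\langle B_t^{1/2}e_k,XB_t^{1/2}e_k\rangle$ for a fixed orthonormal basis.

For feasible $y$, a sequence defining $(X,\alpha)$ satisfies $X_k\bullet S(y)\to\alpha-b^Ty$. Hence $X\bullet S(y)\le\alpha-b^Ty$. Now pass to the limit in $y$.

Finally, convergence in $\mathcal S_+$ is metrizable, and so is weak convergence of bounded sets of operators. A sequence defining $(X,\alpha)$ eventually satisfies $\operatorname{tr}X_k\le(\alpha+1)/\varepsilon$. A diagonal argument proves closedness. ■

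Let $\mathcal K$ be the Hilbert space of Hilbert–Schmidt operators on $H$, with norm $|\cdot|$. It is a direct sum of copies of $H$. Each $S\in\mathcal S_+$ acts on it by left multiplication as a self-adjoint operator, and we keep the notation $S[\cdot]$. The curve $u(t)=e^{-tS}w$ is the *orbit* of $w\in\mathcal K$. It satisfies
$$\dot u=-Su,\qquad \frac{d}{dt}|u|^2=-2S[u]\qquad(t>0).$$
For a weight $W$ we always put $w=W^{1/2}$. This operator has dense range, and $|w|^2=\operatorname{tr}W$.

**Lemma 2** *Let $X\in\mathcal T_+$, $S\in\mathcal S_+$, and let $W$ be a weight. Then $X\circ S=W$ if and only if*
$$X=e^{-\tau S}Xe^{-\tau S}+2\int_0^\tau uu^Tdt\qquad\text{for all }\tau>0. \tag{5}$$
*In this case $S$ and $X$ are injective, and for all $S'\in\mathcal S_+$ and $t>0$,*
$$X=2\int_0^\infty uu^Tdt,\quad X\bullet S'=2\int_0^\infty S'[u]\,dt,\quad X\bullet S=\operatorname{tr}W,\quad 2t|u(t)|^2\le\operatorname{tr}X. \tag{6}$$
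*The relation $X\circ S=W$ is preserved if $X_k\rightharpoonup X$, $S_k\to S$ and $W_k\to W$ in trace norm.*

*Proof.* Differentiating $\langle e^{-tS}f,Xe^{-tS}g\rangle$ shows that (3) and (5) are equivalent. Equation (5) passes to the stated limits.

If $Sf=0$, then (3) gives $\langle f,Wf\rangle=0$, so $f=0$. Hence $e^{-\tau S}\to0$ strongly, which gives the first formula in (6). If $Xf=0$, then $u(t)^Tf=0$ for all $t$, and letting $t\to0$ gives $f=0$. The second formula follows by monotone convergence from bounded $S'$. The last two follow from it, because $2S[u]=-\frac d{dt}|u|^2$ and $|u|$ decreases to zero. ■

**Lemma 3**

*a) Every sequence $u_k$ of orbits of $w$ has a subsequence that converges weakly at each $t>0$. If $u_k$ converges in this sense, its limit $u$ is of class $C^1$, $\dot u_k(t)$ converges weakly to $\dot u(t)$, and $\lim_k|u_k(t)|$ exists.*

*b) Let $Y\in\mathcal T_+$, and let the range of $z\in\mathcal K$ lie in the closure of the range of $Y$. Then $|e^{-tS}z-z|\to0$ as $t\,(Y\bullet S)\to0$, uniformly in $t$ and $S$.*

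*c) Let $w$ have dense range. If $e^{-tS_k}w\to u(t)$ in norm for each $t>0$, and $u(t)\to w$ as $t\to0$, then $S_k$ converges in $\mathcal S_+$.*

*Proof.* a) The spectral theorem gives $|u_k|\le|w|$, $|\dot u_k|\le|w|/t$ and $|\ddot u_k|\le|w|/t^2$. The first two bounds give the subsequence, by a diagonal argument over rational $t$. By the third, difference quotients approximate derivatives uniformly in $k$, which gives the claims on $\dot u$. Finally, $|u_k(t)|^2=\langle w,u_k(2t)\rangle$.

b) The operator $z$ can be approximated in $\mathcal K$ by operators $Y^{1/2}B$ with $B$ bounded. Use $\|I-e^{-tS}\|\le1$ and the inequality $(1-e^{-x})^2\le x$, which gives
$$|(I-e^{-tS})Y^{1/2}B|^2\le\|B\|^2\,t\,(Y\bullet S).$$

c) The contractions $e^{-tS_k}$ converge strongly on the range of $w$, hence everywhere. Their limits form a semigroup of self-adjoint contractions, which is strongly continuous because $u(t)\to w$. It therefore equals $e^{-tS}$ for some $S\in\mathcal S_+$. ■

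The next lemma replaces the nonsingularity of the Fréchet derivative used in [18, 21]. We need the polarization formula
$$S[u-z]=2\langle Su,u-z\rangle-S[u]+S[z], \tag{7}$$
which holds in $[0,\infty]$ for $u$ in the domain of $S$ and any $z$.

**Lemma 4** *Let $X\circ S=W$ and $X'\circ S'=W'$ for weights $W,W'$. Put $u=e^{-tS}w$, $u'=e^{-tS'}w'$ and $\delta=|w-w'|$. If $X\bullet S'$ and $X'\bullet S$ are finite, then*
$$\int_0^\infty\big(S[u-u']+S'[u-u']\big)dt=\delta^2+\tfrac12\big(X\bullet S'+X'\bullet S-\operatorname{tr}W-\operatorname{tr}W'\big). \tag{8}$$
*In particular, if $X\bullet S'+X'\bullet S\le\operatorname{tr}(W+W')$, then*
$$\int_0^\infty\big(S[u-u']+S'[u-u']\big)dt\le\delta^2,\qquad \sup_t|u(t)-u'(t)|^2\le\delta\sqrt{2\operatorname{tr}(W+W')}. \tag{9}$$

*Proof.* Both orbits tend to zero, so
$$|u(t)-u'(t)|^2=2\int_t^\infty\big(\langle Su,u-u'\rangle+\langle S'u',u'-u\rangle\big)ds. \tag{10}$$
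Insert (7), let $t\to0$ and use (6). This gives (8) and the first inequality in (9). The second follows from (10) by the Cauchy–Schwarz inequality, since $\int_0^\infty(S[u]+S'[u'])\,dt=\frac12\operatorname{tr}(W+W')$. ■

## 3 WEIGHTED CENTRAL PATH IN HILBERT SPACE

In Sections 3.1–3.3 we assume (A1) and (A2), except in Corollary 3. We absorb $\mu$ into the weight.

### 3.1 Boundedness and uniqueness

**Lemma 5** *Put $\gamma=X^0\bullet C+\operatorname{tr}W$. Every center for $W$ satisfies*
$$\varepsilon\operatorname{tr}X+X^0\bullet S\le\gamma,\qquad 0\le\alpha\le\gamma,\qquad \beta\le v\le\alpha .$$

*Proof.* Apply Lemma 1 with $(C,0)\in\bar{\mathcal D}$ and with $(X^0,X^0\bullet C)\in\bar{\mathcal P}$. We obtain $\varepsilon\operatorname{tr}X\le\alpha$ and $0\le X^0\bullet S\le X^0\bullet C-\beta=\gamma-\alpha$. The same lemma gives $\alpha\ge b^Ty$ for every feasible $y$, and $\beta\le v$ by definition. ■

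**Theorem 1** *Any two centers, for weights $W$ and $W'$, satisfy (9). In particular, each weight has at most one center.*

*Proof.* By Lemma 1,
$$X\bullet S'+X'\bullet S\le(\alpha-\beta')+(\alpha'-\beta)=\operatorname{tr}(W+W'), \tag{11}$$
so Lemma 4 applies. If $W=W'$, then $u=u'$. Since $w$ has dense range, $S=S'$, and $X=X'$ by (6). Both estimates added in (11) are then equalities, so $\beta=\beta'$ and $\alpha=\alpha'$. ■

### 3.2 Compactness of the orbits

Lemma 5 yields only weak limits, and a product of weak limits need not be the limit of the products. Nor can we apply Lemma 4 to two truncated problems. A solution satisfying many constraints can be tested against a dual solution that uses few of them, but not conversely. The next lemma shows that this one-sided information is enough.

We say that a sequence of orbits *runs from $p$ to $q$*, where $p,q\in\mathcal K$, if
$$\lim_{t\to0}\limsup_k|u_k(t)-p|=0,\qquad \lim_{t\to\infty}\limsup_k|u_k(t)-q|=0 .$$
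An *iterated lower limit* means either $\liminf_k\liminf_l$ or $\liminf_l\liminf_k$.

**Lemma 6** *Let $u_k=e^{-tS_k}w$ and $u'_l=e^{-tS'_l}w$ converge weakly at each $t>0$, and let both sequences run from $p$ to $q$. Let $J$ and $J'$ be iterated lower limits, not necessarily in the same order, of*
$$\int_0^\infty S_k[u'_l]\,dt\qquad\text{and}\qquad\int_0^\infty S'_l[u_k]\,dt .$$
*Then $J+J'\ge|p|^2-|q|^2$. If equality holds, then for each $t>0$ the sequences $u_k(t)$ and $u'_l(t)$ converge in norm to the same limit.*

*Proof.* We may assume $J+J'<\infty$. Let $u,u'$ be the weak limits, and put $\rho=\lim|u_k|^2$ and $\rho'=\lim|u'_l|^2$. The function
$$d=\rho+\rho'-2\langle u,u'\rangle=(\rho-|u|^2)+(\rho'-|u'|^2)+|u-u'|^2$$
is a sum of three nonnegative terms. It tends to zero as $t\to0$ and as $t\to\infty$.

Fix $0<a<c$. For $a\le t\le c$ put
$$G_{kl}(t)=2\int_a^t\langle S_ku_k,u_k-u'_l\rangle\,ds=|u_k(a)|^2-|u_k(t)|^2+2\int_a^t\langle\dot u_k,u'_l\rangle\,ds .$$
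By Lemma 3a) and dominated convergence, both iterated limits of $G_{kl}(t)$ equal
$$G(t)=\rho(a)-\rho(t)+2\int_a^t\langle\dot u,u'\rangle\,ds .$$
Define $G'$ by exchanging the two sequences. Then $G(t)+G'(t)=d(a)-d(t)$.

Put $E_{kl}=\int_a^cS_k[u_k-u'_l]\,ds$. Let $E$ be its iterated lower limit in the order used for $J$, and define $E'$ symmetrically. By (7),
$$E_{kl}\le G_{kl}(c)-\tfrac12\big(|u_k(a)|^2-|u_k(c)|^2\big)+\int_0^\infty S_k[u'_l]\,ds .$$
Passing to the limits and adding the symmetric inequality, we get $0\le E+E'\le\eta(a,c)$, where
$$\eta(a,c)=J+J'+d(a)-d(c)-\tfrac12\big(\rho(a)+\rho'(a)-\rho(c)-\rho'(c)\big).$$
As $a\to0$ and $c\to\infty$, this tends to $J+J'-|p|^2+|q|^2$. The inequality of the lemma follows.

Since $\int_0^\infty S_k[u_k]\,ds\le|w|^2/2$, the Cauchy–Schwarz inequality gives $|G_{kl}(t)|\le|w|\sqrt{2E_{kl}}$. Thus $|G(t)|\le|w|\sqrt{2E}$, and likewise for $G'$. Consequently
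$$d(t)\le d(a)+2|w|\sqrt{\eta(a,c)} .$$
In the case of equality the right-hand side tends to zero, so $d(t)=0$. Then $u(t)=u'(t)$, and both weakly convergent sequences have norms converging to the norm of the limit. Hence they converge in norm. ■

**Corollary 1** *Let $X_k\circ S_k=W$. Suppose that $\operatorname{tr}X_k$ and $X^0\bullet S_k$ are bounded, where $X^0\in\mathcal T_+$ is injective, and that*
$$\limsup_k\limsup_l\,X_l\bullet S_k\le\operatorname{tr}W .$$
*Then along a subsequence $X_k\rightharpoonup X\in\mathcal T_+$, $S_k\to S\in\mathcal S_+$, and $X\circ S=W$.*

*Proof.* Pass to a subsequence along which the $X_k$ and the orbits converge weakly. The orbits run from $w$ to $0$, by Lemma 3b) and (6). Apply Lemma 6 to two copies of this sequence, with
$$J=J'=\tfrac12\liminf_k\liminf_lX_l\bullet S_k\le\tfrac12|w|^2 .$$
Equality must hold in that lemma, so the orbits converge in norm. Lemmas 3c) and 2 complete the proof. ■

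### 3.3 Existence of the weighted path

Choose finite-dimensional subspaces $H_1\subset H_2\subset\cdots$ of the domain of $C^{1/2}$, with union dense in that domain for the norm $C[\cdot]^{1/2}$. Let $P_n$ be the orthogonal projection onto $H_n$. The *truncated problem* $(m,n)$ keeps the first $m$ constraints and restricts the quadratic forms of $C$, $A_i$ and $W$ to $H_n$. Its primal variable is extended by zero to $H$.

**Lemma 7** *Fix $m$. For large $n$, problem $(m,n)$ satisfies the assumptions of Theorem A. Its centers satisfy $X_{m,n}\rightharpoonup X_m$, $X_{m,n}\bullet C\to\alpha_m$ and $y^{m,n}\to y^m$ as $n\to\infty$. The limit $(X_m,\alpha_m,S(y^m),b^Ty^m)$ is the center of the problem on $H$ with the first $m$ constraints.*

*Proof.* We omit the index $m$. Let $\Gamma_n\subset R^m$ be the image of the semidefinite cone of $H_n$ under $X\mapsto(X\bullet A_i)_{i\le m}$. We claim that $b$ is an interior point of the convex cone $\bigcup_n\Gamma_n$. Otherwise separation gives $y\ne0$ with $\sum y_iA_i\succeq0$ and $b^Ty\le0$. But $\sum y_iA_i\neq0$ and $X^0$ is injective, so $b^Ty=X^0\bullet\sum y_iA_i>0$.

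A simplex containing $b$ in its interior therefore lies in some $\Gamma_{n_0}$. For $n\ge n_0$ the restricted constraints are thus linearly independent and strictly feasible. The dual point $y=0$ is strictly feasible too, so Theorem A gives centers $(X_n,y^n)$.

Let $\hat X$ be strictly feasible for problem $(m,n_0)$. Then
$$X_n\bullet C+\hat X\bullet S(y^n)=\hat X\bullet C+\operatorname{tr}(P_nWP_n),$$
and both terms on the left are nonnegative. Hence $\operatorname{tr}X_n$ is bounded, and so is the restriction of the form of $S(y^n)$ to $H_{n_0}$. By linear independence on $H_{n_0}$, the sequence $y^n$ is bounded.

Along a subsequence, $X_n\rightharpoonup X$ and $y^n\to y$. The form of $S=S(y)$ is nonnegative on each $H_n$, so $S\succeq0$. Also
$$X_n\bullet C=b^Ty^n+\operatorname{tr}(P_nWP_n)\to\alpha:=b^Ty+\operatorname{tr}W,$$
so $(X,\alpha)\in\bar{\mathcal P}$.

It remains to verify (3). Let $C_n$ and $S_n$ be the operators on $H_n$ defined by the restricted forms of $C$ and $S(y^n)$. For $f$ in the domain of $C$, let $f_n$ be its projection onto $H_n$ in the inner product of the form $C[\cdot]$. Then $f_n\to f$ and $C_nf_n=P_nCf$, so $S_nf_n\to Sf$. Define $g_n$ in the same way. Passing to the limit in
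$$\langle S_nf_n,X_ng_n\rangle+\langle X_nf_n,S_ng_n\rangle=2\langle f_n,Wg_n\rangle$$
gives (3). Thus every cluster point is a center. By Theorem 1 and (A1), the whole sequence converges. ■

We can now prove the main result.

**Theorem 2** *Assume (A1) and (A2). For every weight $W$ and every $\mu>0$, system (4) has exactly one solution. It has the following properties.*

*a) $X$ and $S$ are injective, and $\beta\le v\le\alpha=\beta+\mu\operatorname{tr}W$.*

*b) With finitely many constraints, it is the limit in Lemma 7, so $S=S(y)$ and $\beta=b^Ty$ for a feasible $y$. With infinitely many, $X_m\rightharpoonup X$, $S(y^m)\to S$ and $\alpha_m\to\alpha$ as $m\to\infty$.*

*c) It depends continuously on $(\mu,W)$, for the trace norm on weights and the convergences of Section 1.1.*

*Proof.* Uniqueness is Theorem 1, and a) follows from Lemmas 2 and 5. For finitely many constraints, existence is Lemma 7.

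For infinitely many, put $S_m=S(y^m)$ and $\beta_m=b^Ty^m$. The bounds of Lemma 5 do not depend on $m$. Take any subsequence along which $\alpha_m\to\alpha$. For $l\ge k$, the vector $y^k$ is dual feasible for the problem with $l$ constraints. Lemma 1 for that problem gives
$$X_l\bullet S_k\le\alpha_l-\beta_k=\operatorname{tr}W+\alpha_l-\alpha_k .$$
So Corollary 1 applies and yields, along a further subsequence, limits with $X\circ S=W$. Put $\beta=\alpha-\operatorname{tr}W$. Then $(S,\beta)\in\bar{\mathcal D}$, and the diagonal argument of Lemma 1 gives $(X,\alpha)\in\bar{\mathcal P}$. This proves existence, and uniqueness implies the convergence in b).

For c), let $W_k\to W$ in trace norm, and let $(X_k,\alpha_k,S_k,\beta_k)$ be the centers. The Powers–Størmer inequality $|w_k-w|^2\le\|W_k-W\|_1$ (see [17]) and (9) give $e^{-tS_k}w\to e^{-tS}w$. Hence $S_k\to S$. The $X_k$ are bounded, and by Lemma 2 their only weak cluster point is $X$. Finally, apply lower semicontinuity to
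$$X\bullet S_k\le\alpha-\beta_k,\qquad X_k\bullet S\le\alpha_k-\beta .$$
We get $\limsup\beta_k\le\beta$ and $\liminf\alpha_k\ge\alpha$. Since $\alpha_k-\beta_k\to\alpha-\beta$, both values converge. ■

**Corollary 2** *Assume also (K). If $(X,\alpha)$ belongs to a center, or if $(X,\alpha)\in\bar{\mathcal P}$ with $\alpha=v$, then $X$ is feasible for (1) and $X\bullet C=\alpha$. The primal limits in Lemma 7 and Theorem 2 hold in trace norm.*

*Proof.* Let $X_k$ define $(X,\alpha)\in\bar{\mathcal P}$. Write $X_k=C^{-1/2}Y_kC^{-1/2}$, where $Y_k\in\mathcal T_+$ and $\operatorname{tr}Y_k=X_k\bullet C$. Along a subsequence, $Y_k$ converges to some $Y$ when tested against compact operators, and $X=C^{-1/2}YC^{-1/2}$. By (K), $X_k\bullet A_i\to X\bullet A_i$ along this subsequence. So $X$ is feasible, and $X\bullet C\le\alpha$. In both stated cases the reverse inequality follows from Lemma 1 applied to $(X,X\bullet C)$.

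Now suppose that $X_k\rightharpoonup X$ and $X_k\bullet C\to X\bullet C$. The pairings with $C-\varepsilon I$ and $\varepsilon I$ are both lower semicontinuous, so $\operatorname{tr}X_k\to\operatorname{tr}X$. For positive operators, weak convergence together with convergence of traces implies convergence in trace norm [20, Chapter 2]. ■

As in [21], interior points are not needed if we allow infeasible paths.

**Corollary 3** *Assume (A1) and that (1) and (2) are feasible. Let $\Delta C$ be bounded and self-adjoint, and suppose that the data $b+\mu_0\Delta b$, $C+\mu_0\Delta C$ satisfy (A2). Then for every weight $W$ and $0<\mu\le\mu_0$, system (4) with the data $b+\mu\Delta b$, $C+\mu\Delta C$ has exactly one solution. If (1) and (2) have the same optimal value $v$, then $\alpha$ and $\beta$ tend to $v$ as $\mu\to0$.*

*Proof.* Let $X^0,y^0$ verify (A2) at $\mu_0$, and let $X',y'$ be feasible for the original data. With $\theta=\mu/\mu_0$, the points $\theta X^0+(1-\theta)X'$ and $\theta y^0+(1-\theta)y'$ verify (A2) at $\mu$. So Theorem 2 applies. Lemma 1 for these points gives $\beta\le X'\bullet C+O(\mu)$ and $\alpha\ge b^Ty'-O(\mu)$. Now use $\alpha-\beta=\mu\operatorname{tr}W$ and choose $X',y'$ nearly optimal. ■

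Suitable perturbations always exist. Take for $\Delta C$ a large multiple of $I$, and define $\Delta b$ from any injective $X^0\in\mathcal T_+$ with $X^0\bullet C<\infty$.

### 3.4 A factorization theorem

Lozanovskii's theorem [11] factors a probability density into elements of the unit balls of a Banach function space with the Fatou property and of its associate space. The next result is an operator version. It requires neither commutativity nor orthogonal invariance.

**Theorem 3** *Let $\mathcal C$ be a convex set of bounded positive semidefinite operators that contains $\varepsilon I$ for some $\varepsilon>0$. Suppose that*
$$\mathcal C^\circ=\{X\in\mathcal T_+\mid X\bullet T\le1\text{ for all }T\in\mathcal C\}$$
*contains an injective operator $X^0$. Then every weight $W$ of trace one has a unique factorization $W=X\circ S$ with $X\in\mathcal C^\circ$ and $S$ in the closure of $\mathcal C$ in $\mathcal S_+$.*

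*Proof.* Bounded sets of operators are separable and metrizable in the strong topology. Each $T\in\mathcal C$ is a limit of the boundedly invertible elements $(1-\lambda)T+\lambda\varepsilon I$. Hence some sequence $T_1=\varepsilon I,T_2,\dots$ of boundedly invertible elements of $\mathcal C$ has the same polar as $\mathcal C$.

On $\mathcal C_k=\operatorname{conv}\{T_1,\dots,T_k\}$ the map
$$S\mapsto X(S)=2\int_0^\infty e^{-tS}We^{-tS}dt$$
is continuous in trace norm. A variational inequality for a continuous map on a finite-dimensional compact convex set has a solution [7]. Thus there is $S_k\in\mathcal C_k$ such that $X_k=X(S_k)$ satisfies
$$X_k\bullet T\le X_k\bullet S_k=1\qquad\text{for all }T\in\mathcal C_k .$$
Then $\operatorname{tr}X_k\le1/\varepsilon$, $X^0\bullet S_k\le1$, and $X_l\bullet S_k\le1$ for $l\ge k$. Corollary 1 gives a factorization, and $X\in\mathcal C^\circ$ by lower semicontinuity. For two factorizations, lower semicontinuity gives $X\bullet S'\le1$ and $X'\bullet S\le1$. They coincide by (9). ■

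## 4 LIMITING BEHAVIOR OF THE WEIGHTED PATH

Assume (A1) and (A2), fix a weight $W$, and let $(X_\mu,\alpha_\mu,S_\mu,\beta_\mu)$ solve (4). As $\mu\to0$, both values tend to $v$, while $\operatorname{tr}X_\mu$ and $X^0\bullet S_\mu$ stay bounded. So $X_\mu$ has weak cluster points, and each cluster point $X$ satisfies $(X,v)\in\bar{\mathcal P}$. Under (K) these are optimal solutions of (1). We now ask when the whole path converges.

### 4.1 Strict complementarity

We call $(X^*,S^*)$ *strictly complementary* if $(X^*,v)\in\bar{\mathcal P}$, $(S^*,v)\in\bar{\mathcal D}$ and $\ker X^*\cap\ker S^*=\{0\}$. No spectral gap is required, and both kernels may have infinite dimension.

**Theorem 4** *Assume (A1), (A2), and that a strictly complementary pair exists. Then $X_\mu\rightharpoonup\bar X$ and $S_\mu\to\bar S$ as $\mu\to0$, where $(\bar X,\bar S)$ is strictly complementary. Under (K), $X_\mu$ converges in trace norm.*

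*Proof.* By Lemma 1, $X^*\bullet S^*=0$. Hence $\ker S^*$ is the closure of the range of $X^*$. Let $P$ be the orthogonal projection onto it. We consider the *fast* and the *slow* orbits
$$u_\mu(t)=e^{-tS_\mu}w,\qquad \tilde u_\mu(t)=e^{-tS_\mu/\mu}w .$$
By (6),
$$X_\mu=2\mu\int_0^\infty u_\mu u_\mu^T\,dt=2\int_0^\infty\tilde u_\mu\tilde u_\mu^T\,dt .$$
Lemma 1 and $\beta_\mu\le v\le\alpha_\mu$ give
$$X^*\bullet S_\mu\le\mu|w|^2,\qquad 2\int_0^\infty S^*[u_\mu]\,dt=\frac{X_\mu\bullet S^*}{\mu}\le|w|^2 . \tag{12}$$

*Step 1: as $\mu\to0$, the fast orbits run from $w$ to $Pw$, and the slow orbits run from $Pw$ to $0$.*

The starting point $w$ follows from Lemma 3b) with $Y=X^0$. The end point $0$ follows from $2t|\tilde u_\mu(t)|^2\le\operatorname{tr}X_\mu$. By (12) and Lemma 3b) with $Y=X^*$,
$$|e^{-sS_\mu}Pw-Pw|\to0\qquad\text{as } s\mu\to0. \tag{13}$$

Put $z=w-Pw$. Given $\eta>0$, choose $\zeta$ with $|z-(S^*)^{1/2}\zeta|\le\eta$. This is possible because $z$ is orthogonal to the kernel of $S^*$ in $\mathcal K$. The function $s\mapsto\langle z,e^{-sS_\mu}z\rangle$ decreases, so
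$$|e^{-tS_\mu}z|^2\le\frac1t\int_0^t\big(\langle z,u_\mu(s)\rangle-\langle z,e^{-sS_\mu}Pw\rangle\big)ds .$$
For fixed $t$, the second term vanishes as $\mu\to0$, by (13). By (12), the first contributes at most $\eta|w|+|\zeta||w|/\sqrt{2t}$. Therefore
$$\lim_{t\to\infty}\limsup_{\mu\to0}|e^{-tS_\mu}z|=0. \tag{14}$$
By monotonicity in $t$, it follows that $e^{-tS_\mu/\mu}z\to0$ for each $t>0$. Together with (13) and (14), this identifies the two remaining end points as $Pw$.

*Step 2: both families of orbits converge in norm.*

Take sequences $\mu_k\to0$ and $\nu_l\to0$ along which both families converge weakly. Divide (11), for the weights $\mu W$ and $\nu W$, by $2\mu$:
$$\int_0^\infty S_\nu[u_\mu]\,dt+\int_0^\infty(S_\mu/\mu)[\tilde u_\nu]\,dt\le\frac12\Big(1+\frac\nu\mu\Big)|w|^2 .$$
Put $\mu=\mu_k$, $\nu=\nu_l$ and take $\liminf_k\liminf_l$. Then exchange the two sequences and add the two inequalities. We obtain
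$$(J+J')+(\tilde J+\tilde J')\le|w|^2 ,$$
where the brackets contain the quantities of Lemma 6 for the fast and the slow orbits. By that lemma and Step 1, the brackets are at least $|w|^2-|Pw|^2$ and $|Pw|^2$, respectively. So equality holds for both. The convergence is therefore in norm, and the limits do not depend on the chosen sequences. By Lemma 3a), $u_\mu(t)\to u(t)$ and $\tilde u_\mu(t)\to\tilde u(t)$ as $\mu\to0$.

*Step 3: the limit of the path.*

Lemma 3c) gives $S_\mu\to\bar S$. Since $e^{-t\bar S}w\to Pw$ as $t\to\infty$, the kernel of $\bar S$ is the range of $P$. By (5), for $f=wg$,
$$\Big|\langle f,X_\mu f\rangle-2\int_0^\tau\|\tilde u_\mu^Tf\|^2dt\Big|\le\|X_\mu\|\,|\tilde u_\mu(\tau)|^2\|g\|^2=O(1/\tau),$$
uniformly for small $\mu$. Such vectors $f$ are dense, so every weak cluster point of $X_\mu$ equals $\bar X=2\int_0^\infty\tilde u\tilde u^Tdt$.

If $\bar Xf=0$, then $\tilde u(t)^Tf=0$ for all $t$. Letting $t\to0$ gives $wPf=0$, so $Pf=0$. Thus $\ker\bar X\cap\ker\bar S=\{0\}$. The pair is strictly complementary because $\bar{\mathcal P}$ and $\bar{\mathcal D}$ are closed. Under (K), Corollary 2 gives $X_\mu\bullet C\to v=\bar X\bullet C$, and its proof gives convergence in trace norm. ■

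### 4.2 Finitely many constraints

Finally we show that with finitely many constraints and (K), the closures disappear and the classical picture holds in full. The last step follows the curve selection argument of Halická, de Klerk and Roos [6].

**Theorem 5** *Assume (A1), (A2), (K), and that there are finitely many constraints. For each $\mu>0$ exactly one feasible pair $(X_\mu,y_\mu)$ satisfies $X_\mu\circ S(y_\mu)=\mu W$. It is analytic in $\mu>0$ and converges, as $\mu\to0$, to a pair of optimal solutions of (1) and (2). For $X_\mu$ both statements hold in trace norm.*

*Proof.* Existence and uniqueness follow from Theorem 2 and Corollary 2. For feasible $y$, the form of $S(y)$ is that of $C^{1/2}(I-K)C^{1/2}$ with $K$ compact. By the min-max principle, the spectrum of $S(y)$ near zero consists at most of the eigenvalue $0$, with finite multiplicity. Since $S_\mu$ is injective, $S_\mu\succeq\sigma I$ for some $\sigma>0$ depending on $\mu$.

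*Analyticity.* Let $S=S(y)\succeq\sigma I$. The map $\Lambda V=2\int_0^\infty e^{-tS}Ve^{-tS}dt$ is bounded on the trace class. Put $X(y)=\Lambda W$. For small $h$ and $D=\sum h_iA_i$, the operator $X'=X(y+h)$ satisfies
$$X'=\Lambda\big(W+\tfrac12(DX'+X'D)\big).$$
By the Neumann series, $X(\cdot)$ is analytic.

The path solves $X(y)\bullet A_i=b_i/\mu$. Identity (8) for $S$ and $S-sD$ gives
$$\frac s2\operatorname{tr}\big(D\,(X(y+sh)-X(y))\big)\ge\sigma\int_0^\infty\big|e^{-t(S-sD)}w-e^{-tS}w\big|^2dt .$$
Divide by $s^2$ and let $s\to0$. By Duhamel's formula, the difference quotient on the right tends to
$$\int_0^te^{-(t-r)S}De^{-rS}w\,dr=tDw+o(t),$$
and $Dw\ne0$ for $h\ne0$. By Fatou's lemma the Jacobian of the system has a positive definite symmetric part. The analytic implicit function theorem and uniqueness give analyticity.

*Convergence.* The vectors $y_\mu$ are bounded as $\mu\to0$, by the argument with $\hat X$ in Lemma 7. Let $\bar y$ be a cluster point and put $r=\dim\ker S(\bar y)$. For $y$ near $\bar y$, the spectral projection of $S=S(y)$ for the eigenvalues near zero is $P=VV^T$, where $V=V(y):R^r\to H$ is an analytic family of isometries [8, Chapter VII]. The matrix $B(y)=V^TSV$ is analytic too. So is
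$$N(y)=2\int_0^\infty e^{-tS}(W-PWP)e^{-tS}dt .$$
Indeed, each of the three blocks of $W-PWP$ has a factor $I-P$. The integrand therefore decays exponentially, uniformly in a complex neighborhood of $\bar y$.

For $y$ near $\bar y$ and symmetric $r\times r$ matrices $Z$, consider the system
$$\mu>0,\quad B(y)\succ0,\quad ZB(y)+B(y)Z=2\mu V^TWV,\quad \operatorname{tr}\big(A_i(VZV^T+\mu N(y))\big)=b_i .$$
By (6), its solutions $(\mu,y,Z)$ correspond exactly to the points of the path with $y_\mu$ near $\bar y$, through $y=y_\mu$ and $X_\mu=VZV^T+\mu N(y)$. The matrices $Z=V^TX_\mu V$ are bounded. So the solutions form a finite-dimensional semianalytic set with some point $(0,\bar y,\bar Z)$ in its closure.

By the curve selection lemma [10], a continuous arc in this set tends to that point. Each terminal piece of the arc takes all sufficiently small positive values of $\mu$. By uniqueness, $y_\mu\to\bar y$ and $X_\mu\to V(\bar y)\bar ZV(\bar y)^T$. These limits are optimal, as noted at the beginning of this section. ■
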